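# COMPARING THE RANKS OF $\mathcal{EL}$ CONCEPT DESCRIPTIONS UNDER CONCEPT NAME HIERARCHIES IS TOWER-COMPLETE

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

The rank and distance functions on $\mathcal{EL}$ concept descriptions remain well defined for TBoxes that only contain inclusions between concept names. We show that, if such a TBox is part of the input, deciding which of two concept descriptions has the greater rank is **Tower**-complete under elementary reductions. This holds even if the ranks are promised to differ by any prescribed elementary factor. For a fixed role depth $d\ge c$, where $c$ is an absolute constant, the problem is in $d$-**EXP** but not in $(d-c)$-**EXP**. The main tool is an estimate for the number of ideals in the product of a small poset with a large, wide distributive lattice. The case of the empty TBox remains open.

# 1. INTRODUCTION

*Description Logics* represent the knowledge of a domain by concept descriptions and inclusions between them (Baader, Horrocks, Lutz, and Sattler, 2017). In the logic $\mathcal{EL}$, polynomial time suffices to decide whether one concept description is more specific than another (Baader, Brandt, and Lutz, 2005).

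Kriegel (2019, 2021) showed that specificity can also be measured. The lattice of $\mathcal{EL}$ concept descriptions is distributive and graded, which yields a *rank* and a *distance*. He proved that ranks grow non-elementarily, but that a rank can be compared with a given binary number in triple exponential time. He also pointed out that no complexity lower bounds were available.

The size of the ranks does not by itself prevent their use. To find the more specific of two concept descriptions, or the one closer to a query, we only need to compare two ranks or two distances *with each other*. Some notations for tower-sized integers allow comparisons in polynomial time (Myasnikov, Ushakov, and Won, 2012), and one might hope for such a notation here.

In this document, we rule this out for *name hierarchies*, that is, TBoxes consisting of inclusions $A\sqsubseteq B$ between concept names. For these, the lattice is still distributive and graded, and comparison with a given number is still elementary. We prove the following, where the hierarchy and its signature are part of the input.

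- Comparing two ranks, or two distances, is **Tower**-complete, even if they differ by any prescribed elementary factor.
- At role depth $d$, exhaustive enumeration takes $d$-fold exponential time, and no algorithm saves more than a constant number of these exponentials.

We know of no earlier lower bound for this problem. Our proof needs the hierarchy and does not cover the empty TBox.

The proof starts from Kriegel's (2019, Section 4.5) observation that existential restrictions produce iterated lattices of ideals. We cannot count the elements of such lattices exactly. However, Section 3 shows that a small factor $G$ multiplies the *logarithm* of the number of ideals by almost exactly $|G|$. For Boolean lattices, this goes back to Kleitman's (1969) work on Dedekind's problem; see Falgas-Ravry, Räty, and Tomon (2023) for grids, and Kahn and Saks (1987) for widths of general distributive lattices. Section 4 shows how to express suitable posets by concept descriptions. Section 5 then encodes bounded Diophantine equations. Unbounded ones were used for a different counting inequality by Ioannidis and Ramakrishnan (1995).

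# 2. THE DESCRIPTION LOGIC $\mathcal{EL}$ WITH NAME HIERARCHIES

## 2.1. POSETS AND IDEALS

An *ideal* of a poset $P$ is a downward closed, possibly empty subset, and $\mathsf J(P)$ is the lattice of all ideals. We write $P+Q$ for the disjoint union, $P\times Q$ for the product, $P\oplus Q$ for $Q$ placed above $P$, and $[j]$ for the chain with $j$ elements. Note that $\mathsf J(P+Q)\cong\mathsf J(P)\times\mathsf J(Q)$. The *convex hull* of a set $X$ is ${\downarrow}X\cap{\uparrow}X$.

Logarithms are binary. For finite $P$, we set
$$\Phi(P):=\log|\mathsf J(P)|.$$
Ideals correspond to antichains. Hence deleting $j$ points does not increase $\Phi$ and decreases it by at most $j$. The functions $\exp_n$ and the complexity classes are defined in Appendix A.

## 2.2. ATOMS, RANKS, AND DISTANCES

Concept descriptions are built by the rule $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$ and have the usual semantics. *Atoms* are concept names and existential restrictions, and $\mathsf{Conj}(C)$ is the set of top-level atoms of $C$. The *role depth* is the nesting depth of existential restrictions.

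Fix a name hierarchy $\mathcal T$. We identify equivalent atoms and put $X\le Y$ if $Y\sqsubseteq_{\mathcal T}X$. Let $\mathsf{At}(C)$ be the poset of all atoms that subsume $C$. The *rank* $|C|_{\mathcal T}$ is the length of a maximal chain from $C$ to $\top$. The *distance* is $\mathsf d_{\mathcal T}(C,D):=|C\sqcap D|_{\mathcal T}-|C\vee D|_{\mathcal T}$, where $\vee$ denotes the least common subsumer. The next lemma shows that both are well defined.

**Lemma 2.2.1.**
1. *$\mathsf{At}(C)$ is the ideal generated by $\mathsf{Conj}(C)$. Concept names are incomparable to existential restrictions, and $\exists r.C\le\exists s.D$ if, and only if, $r=s$ and $\mathsf{At}(C)\subseteq\mathsf{At}(D)$.*
2. *$\mathsf{At}$ is an anti-isomorphism from the concept descriptions modulo $\equiv_{\mathcal T}$ onto the finite ideals of atoms, and $\mathsf{At}(\exists r.C)\cong\mathsf J(\mathsf{At}(C))$.*
3. *$|C|_{\mathcal T}=|\mathsf{At}(C)|$ and $\mathsf d_{\mathcal T}(C,D)=|\mathsf{At}(C)\mathbin\triangle\mathsf{At}(D)|$.*

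*Approbatio.* Close the label of each node in the tree of $C$ under $\mathcal T$. This yields a model of $\mathcal T$ whose root satisfies exactly the subsumers of $C$, and Statement 1 follows.

Every concept description is the conjunction of its top-level atoms. So $C\sqsubseteq_{\mathcal T}D$ is equivalent to $\mathsf{At}(D)\subseteq\mathsf{At}(C)$, and each finite ideal $I$ equals $\mathsf{At}(\bigsqcap I)$. Finiteness and the formula for $\mathsf{At}(\exists r.C)$ follow together by induction on the role depth. Finally, neighboring ideals differ in exactly one element. □

# 3. COUNTING IDEALS IN PRODUCTS

## 3.1. TWO INEQUALITIES

We use two known results on non-empty families of subsets of a finite set $M$. The first is the weighted form of Shearer's lemma. The second is the generalized Ahlswede–Daykin inequality for indicator functions.

**(Chung, Graham, Frankl, and Shearer, 1986).** *Let the sets $Y_j\subseteq M$ have weights $w_j\ge0$ and cover each point with total weight at least $1$. Then every family $\mathcal B$ satisfies $\log|\mathcal B|\le\sum_jw_j\log|\{I\cap Y_j\mid I\in\mathcal B\}|$.* □

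**(Rinott and Saks, 1993; Aharoni and Keich, 1996).** *Given families $\mathcal A_1,\dots,\mathcal A_m$, let $\mathcal C_i$ consist of all sets $\{x\mid x\in a_j\text{ for at least }i\text{ indices }j\}$, where $a_j\in\mathcal A_j$ for each $j$. Then $\prod_{j=1}^m|\mathcal A_j|\le\prod_{i=1}^m|\mathcal C_i|$.* □

## 3.2. THE PRODUCT ESTIMATE

**Propositio 3.2.1.** *Let $\nu$ be sufficiently large. Let $P$ be a poset with $\nu$ elements, at most $\nu^{1.01}$ covering pairs, and no chain of more than $\nu^{0.01}$ elements. Put $M:=\mathsf J(P)$ and $f:=\Phi(M)$. Then every poset $G$ with $|G|\le\nu^{0.05}$ satisfies*
$$(|G|-\nu^{-1/2})\,f\le\Phi(G\times M)\le|G|\,f.$$

*Approbatio.* An ideal of $G\times M$ consists of $g:=|G|$ ideals of $M$, which gives the upper bound. For the lower bound we may assume $g\ge1$ and replace $G$ with a linear extension. Thus, we have to find many descending sequences of $g$ ideals of $M$. Since $M$ is a union of $\nu+1$ antichains, we have $f\ge|M|/(\nu+1)$.

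*A thin region.* We begin with a fingerprint argument in the spirit of Kleitman and Winston (1982). Let $t:=\lceil5\nu^{0.01}\log\nu\rceil$. If $x\subseteq y$ in $M$ and $|y\setminus x|\ge t$, then $y\setminus x$ contains an antichain of size at least $5\log\nu$. So the interval $[x,y]$ has at least $\nu^5$ elements.

There are at most $4^\nu$ such intervals, and a random subset of $M$ with density $\nu^{-3}$ misses a given one with probability at most $e^{-\nu^2}$. Hence some set $R$ with $|R|\le2|M|/\nu^3\le f/\nu$ meets all of them. By the pigeonhole principle, there is a family $\mathcal B$ of ideals of $M$ that agree on $R$, with
$$\log|\mathcal B|\ge(1-1/\nu)f.$$
The set $X:=\bigcup\mathcal B\setminus\bigcap\mathcal B$ is convex and disjoint from $R$. Therefore, each chain in $X$ has at most $t$ elements.

*A random mapping.* We use the standard monotone coupling of local updates, cf. Holley (1974). Put $\delta:=1/\lceil\nu^{0.75}\rceil$. Form $V\subseteq P$ by including each point independently with probability $\delta$. Let $U:=V$ unless $V$ contains a covering pair, in which case $U:=\emptyset$. The latter case has probability at most $\nu^{-0.49}$. Choose $W\subseteq U$ uniformly.

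For $x\in M$, let $U_x$ consist of those $q\in U$ for which $x$ contains all lower covers and no upper cover of $q$. Define
$$\phi(x):=(x\setminus U_x)\cup(W\cap U_x).$$
Since $U$ contains no covering pair, $U_x$ depends only on $x\setminus U$. The elements of $M$ that agree with $x$ outside $U$ form a Boolean lattice of dimension $|U_x|$. Given $U$, the element $\phi(x)$ is uniformly distributed in it. Consequently, $\mathbb E|\phi^{-1}(y)|=1$ for all $y\in M$.

A point $q\in U$ lies in $\phi(x)$ exactly if $x$ contains an upper cover of $q$, or $q\in W$ and $x$ contains all lower covers of $q$. Hence $\phi$ is order-preserving.

Let $\mathcal A_\phi$ consist of all sets
$$\{x\in M\mid\phi(x)\in I_{x\cap U}\},$$
where some $I_v\in\mathcal B$ is chosen for each $v\subseteq U$. With $M_v:=\{x\mid x\cap U=v\}$, the size of $\mathcal A_\phi$ is the product of the numbers of traces of $\mathcal B$ on the sets $\phi(M_v)$. As $\phi$ is injective on each $M_v$, these sets cover $y$ exactly $|\phi^{-1}(y)|$ times. Shearer's lemma yields
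$$\mathbb E\log|\mathcal A_\phi|\ge(1-1/\nu)f.\tag{1}$$

*Defects.* Members of $\mathcal A_\phi$ need not be ideals. Consider a covering pair $x\subset y=x\cup\{q\}$ in $M$. If $q\notin U$, then $x$ and $y$ use the same $I_v$. If $q\in U$, then $\phi(x)=\phi(y)$. So a member of $\mathcal A_\phi$ can contain $y$ without $x$ only if $q\in U$ and $\phi(x)\in X$. Let $\eta(x,y)$ be the probability of this event.

Deleting $q$ from $U$ and $W$ gives an outcome that is at least $2(1-\delta)/\delta\ge1/\delta$ times as likely. Its mapping $\phi'$ satisfies $\phi'(x)=\phi(x)$ if $q\notin W$, and $\phi'(y)=\phi(x)$ if $q\in W$. It follows that
$$\eta(x,y)\le\delta\Pr[q\notin U,\ \phi(x)\in X]+\delta\Pr[q\notin U,\ \phi(y)\in X].$$
Along a chain of covering pairs, $\phi$ increases strictly at each step with $q\notin U$. Thus, for fixed $\phi$, each of the two events on the right occurs at no more than $t$ steps. The sum of $\eta$ along the chain is hence at most $2\delta t$. Let $\rho(x)$ be the greatest such sum along a chain from $\emptyset$ to $x$. Then
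$$0\le\rho\le2\delta t\qquad\text{and}\qquad\rho(y)-\rho(x)\ge\eta(x,y).\tag{2}$$

*Spreading.* Let $E$ consist of those $x\in M$ that have fewer than $\nu^{0.95}$ maximal points. Since $|E|\le(\nu+1)^{\nu^{0.95}}$ and $|M|\ge2^{\nu^{0.99}}$, we have $|E|\le f/\nu$.

Let $x\notin E$. Each maximal point of $x$ that lies in $U$ belongs to $U_x$. By Chebyshev's inequality, $|U_x|\ge\nu^{0.2}/4$ holds except with probability $O(\nu^{-0.2})$. The set $X$ is a union of $t$ antichains. By Sperner's theorem, it occupies at most the fraction $t/\sqrt{|U_x|}$ of the Boolean lattice containing $x$. We obtain
$$\Pr[\phi(x)\in X]\le\nu^{-0.08}\qquad\text{for all }x\notin E.\tag{3}$$

*Sorting.* All probabilities are rational. So $\phi$ is distributed like a uniformly chosen entry of some list $\phi_1,\dots,\phi_m$, where $2g$ divides $m$. The values of $m\rho$ are then integers; let $r\le2\delta tm$ be their maximum. Put $\mathcal A_j:=\mathcal A_{\phi_j}$ for $j\le m$. For $1\le j\le r$, let $\mathcal A_{m+j}$ have the single member $\{x\mid m\rho(x)<j\}$.

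For a choice of members $a_j\in\mathcal A_j$, let $\sigma(x)$ count the indices $j$ with $x\in a_j$. By (2), each covering pair satisfies
$$\sigma(y)-\sigma(x)\le m\eta(x,y)-m(\rho(y)-\rho(x))\le0.$$
Hence the families $\mathcal C_1,\dots,\mathcal C_{m+r}$ from Section 3.1 consist of ideals. The deficits $f-\log|\mathcal C_i|$ are therefore non-negative. By the second inequality of Section 3.1 and (1), their sum is at most $(r+m/\nu)f\le\nu^{-0.7}mf$.

Divide $\{1,\dots,m\}$ into $2g$ consecutive blocks of equal length. From every other block, pick an index of least deficit. The resulting indices $i_1<\dots<i_g$ have total deficit at most $2g\nu^{-0.7}f$, and consecutive ones differ by more than $m/(2g)\ge\nu^{-0.08}m$.

Whether $x$ belongs to a member of $\mathcal A_j$, where $j\le m$, depends on that member only if $\phi_j(x)\in X$. By (3), the value $\sigma(x)$ for $x\notin E$ thus varies by at most $\nu^{-0.08}m$ over all choices. Consequently, every tuple $(c_1,\dots,c_g)\in\mathcal C_{i_1}\times\dots\times\mathcal C_{i_g}$ agrees outside $E$ with the descending sequence $(c_1,c_1\cap c_2,\dots,c_1\cap\dots\cap c_g)$. Each sequence arises from at most $2^{g|E|}$ tuples. We conclude that
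$$\Phi([g]\times M)\ge gf-2g\nu^{-0.7}f-gf/\nu\ge(g-\nu^{-1/2})f.\qquad\square$$

## 3.3. ITERATED LATTICES OF IDEALS

From now on, $k$ is a sufficiently large integer and $\varepsilon:=1/100$. Let $L_0$ be the power set of a $k$-element set, and put $L_{j+1}:=\mathsf J(L_j)$ and $\ell_j:=|L_j|$.

**Corollarium 3.3.1.** *The following statements hold for all $j\ge0$.*
1. *$\ell_{j+1}\ge2^{\sqrt{\ell_j}}$ and $\exp_j(k)\le\ell_j\le\exp_{j+1}(k)$.*
2. *Let $f:=\Phi(L_{j+2})$. Then $\ell_j^2\le\varepsilon f$, and $(|G|-\varepsilon)f\le\Phi(G\times L_{j+2})\le|G|f$ whenever $|G|\le\ell_j$.*

*Approbatio.* Put $\ell_{-1}:=k$. The lattice $L_j$ is a union of $\ell_{j-1}+1$ antichains. Inductively, $\ell_j\ge2^{\sqrt{\ell_{j-1}}}\ge(\ell_{j-1}+1)^2$, so one of them has at least $\sqrt{\ell_j}$ elements. This gives the first inequality. It implies $\ell_j\ge\exp_j(k)^4$ by induction, and the upper bound is clear.

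For Statement 2, note that $f\ge\sqrt{\ell_{j+2}}$, and apply Propositio 3.2.1 to $P:=L_{j+1}$. Its chains have at most $\ell_j+1$ elements, and each of its elements has at most $\ell_j$ upper covers. □

# 4. PRESENTING POSETS BY CONCEPT DESCRIPTIONS

## 4.1. THREE OPERATIONS

**Definitio 4.1.1.** A *presentation* of a finite poset $P$ consists of a name hierarchy and finitely many atoms, called *marks*, whose convex hull is isomorphic to $P$. Its *depth* is the greatest role depth of a mark. △

The *branching* of a concept description is the greatest number of existential restrictions in one of its conjunctions.

**Lemma 4.1.2.** *Assume that there are at most $s\ge1$ concept names. Let $C$ have branching $b$, and let the atom $X$ have branching $\beta$. We can construct $C-X$ with $\mathsf{At}(C-X)=\mathsf{At}(C)\setminus{\uparrow}X$, with branching at most $b(\beta+s)$, and with no greater role depth than $C$.*

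*Approbatio.* If $X$ is a concept name, replace the top-level names of $C$ with the names in $\mathsf{At}(C)\setminus{\uparrow}X$. If $X=\exists r.E$, replace each $\exists r.F\in\mathsf{Conj}(C)$ with
$$\textstyle\bigsqcap\{\exists r.(F-Z)\mid Z\in\mathsf{Conj}(E)\}.$$
Indeed, an atom $\exists r.F'\le\exists r.F$ lies outside ${\uparrow}X$ exactly if $\mathsf{At}(F')$ omits some $Z\in\mathsf{Conj}(E)$, that is, if $\mathsf{At}(F')\subseteq\mathsf{At}(F-Z)$ for some such $Z$. The bounds follow by induction. □

If $X$ is maximal in $\mathsf{Conj}(C)$, then $C-X$ is an upper neighbor of $C$. So Kriegel's method of comparing a rank with a given number, by following upper neighbors, stays elementary for name hierarchies.

**Lemma 4.1.3.** *A presentation of $P$ yields concept descriptions $C\sqsubseteq_{\mathcal T}D$ with $P\cong\mathsf{At}(C)\setminus\mathsf{At}(D)$. Presentations can be built by the following operations.*
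1. *Present an explicitly given poset with depth $0$, all elements being marks.*
2. *Given presentations of $P$ and $Q$, present $P+Q$, keeping the marks and their role depths.*
3. *Given a presentation of $P$ and ideals $I_1,\dots,I_p$ of $P$ generated by marks, present their convex hull in $\mathsf J(P)$, with marks $I_1,\dots,I_p$. The depth grows by at most $1$.*

*If $s\ge2$ bounds the numbers of operations, concept names, and marks, then the construction takes time double exponential in a polynomial of $s$. We call $s$ its cost.*

*Approbatio.* Let $C$ be the conjunction of the marks. Obtain $D$ from $C$ by removing all marks, one after another, with Lemma 4.1.2.

For Operation 1, take a name $A_p$ for each element $p$, and an inclusion $A_q\sqsubseteq A_p$ whenever $p<q$. For Operation 2, make the signatures disjoint. For Operation 3, Lemma 2.2.1 shows that the atoms between $\exists r.D$ and $\exists r.C$ form a copy of $\mathsf J(P)$. The ideal generated by marks $X_1,\dots,X_q$ corresponds to $\exists r.(D\sqcap X_1\sqcap\dots\sqcap X_q)$.

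If $\beta$ bounds the branching of the marks, then one operation raises $\beta+s$ to at most $(\beta+s)^{s+2}$. Hence all concept descriptions involved have role depth at most $s$ and branching at most $s^{(s+2)^{s+1}}$. □

## 4.2. DECORATED FORESTS

**Definitio 4.2.1.** A *decorated forest* is a finite forest with oriented edges, together with finitely many copies of lattices $L_m$ attached to its vertices. A lattice is attached *below* $v$ by identifying its greatest element with $v$, or *above* $v$ by identifying its least element with $v$. The edges, read upwards, and the lattice orders generate a poset.

Edges and attached lattices are called *arcs*. A lattice below $v$ enters $v$, and a lattice above $v$ leaves $v$. A vertex is a *merge* if at least two arcs enter it, and a *fork* if at least two arcs leave it. The forest is *$j$-reducible* if each attached $L_m$ has $m\ge j$, and each directed path from a merge to a fork has at least $j$ edges. △

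**Lemma 4.2.2.** *The poset of a $j$-reducible decorated forest has a presentation of depth at most $j$, in which the vertices and the extreme elements of the attached lattices are marks. The cost is polynomial in $j$, the numbers of vertices and arcs, and the sizes $\ell_{m-j}$ for the attached $L_m$.*

*Approbatio.* We use induction on $j$. For $j=0$, use Operation 1. Let $j\ge1$. By Operations 1 and 2, it suffices to treat a tree $F$ with at least one arc.

*The forest of arcs.* Let $F'$ have the arcs of $F$ as its vertices. Draw an edge from $a$ to $a'$ if $a$ enters a vertex that $a'$ leaves. If $a$ is a copy of $L_m$ attached below (above) a vertex, attach a copy $\hat a$ of $L_{m-1}$ below (above) $a$.

No vertex of $F$ is both a merge and a fork. So the new edges arising at one vertex form a star. As $F$ is a tree, it follows that $F'$ is a forest. A merge of $F'$ is an arc leaving a merge of $F$, and a fork of $F'$ is an arc entering a fork of $F$. Thus a merge-to-fork path in $F'$ gives one in $F$ with one more edge. Hence $F'$ is $(j-1)$-reducible, and its poset $P'$ has a presentation as claimed.

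*The embedding.* For a vertex $v$ of $F$, let $I_v\subseteq P'$ consist of

- all edges of $F$ that point towards $v$, and
- all lattices $\hat a$ that are attached below a vertex of $F'$.

This is an ideal. It contains each arc entering $v$ and no arc leaving $v$. We map $v$ to $I_v$. For a lattice $a=\mathsf J(\hat a)$ attached to $v$, we map $b\in a$ to the ideal $(I_v\setminus\hat a)\cup b$ if $a$ is below $v$, and to $I_v\cup b$ otherwise. Each attached lattice is thereby mapped isomorphically onto an interval.

Now consider elements $x,y$ that do not share a lattice. They are joined by a unique path of arcs, which may begin or end inside a lattice. Their images differ precisely in the edges of this path and in a non-empty part of $\hat a$ for each such end lattice $a$. A difference belongs to the image of $y$ if its arc is directed from $x$ to $y$, and to the image of $x$ otherwise.

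Thus the image of $x$ is contained in that of $y$ if, and only if, $x\le y$. In that case their difference is the ordinal sum of an upward closed part of one lattice, a chain, and an ideal of another lattice, each possibly empty. So every ideal in between is an image as well.

We have embedded the poset of $F$ as a convex subset of $\mathsf J(P')$. The images of the required marks are unions of vertices and whole lattices of $F'$, so Operation 3 applies. In each of the $j$ rounds, the total number of vertices grows by at most the number of lattices. This gives the bound on the cost. □

# 5. COMPUTATIONAL COMPLEXITY

We consider the problem
$$\mathbf P_{\text{Compare}}:=\{(\mathcal T,C,D)\mid\mathcal T\text{ is a name hierarchy and }|C|_{\mathcal T}\ge|D|_{\mathcal T}\}.$$

## 5.1. AN UPPER BOUND

**Lemma 5.1.1.** *For inputs of size $s\ge2$ and role depth $d$, ranks and distances are at most $\exp_d(3s)$ and can be computed in time polynomial in this number.*

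*Approbatio.* For $j=0,\dots,d$, enumerate the atoms of role depth at most $j$ that subsume some subconcept of the input. By Lemma 2.2.1, each is a concept name, or a role name together with an ideal of atoms from the previous round. The same lemma determines their order and the subconcepts they subsume. Their number is at most $b_j$, where $b_0:=s$ and $b_{j+1}:=s+s2^{b_j}\le2^{2b_j}$. Induction gives $3b_j\le\exp_j(3s)$. □

## 5.2. FROM MACHINES TO WEIGHTED IDEALS

In Sections 5.2 to 5.4, let $1\le n\le k$. Let $e<2^k$ encode a deterministic Turing machine together with an input on which it halts within $\exp_n(k)$ steps. Constants hidden in $O(1)$ do not depend on $e$, $n$, or $k$.

We use the bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem. It also follows from the provability of that theorem in $I\Delta_0+\exp$ (Gaifman and Dimitracopoulos, 1982), together with Parikh's (1971) theorem.

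**(Adleman and Manders, 1976).** *For each $R\subseteq\mathbb N^2$ decidable in elementary time, there are an integer polynomial $p$ and a constant $c$ with the following property. The equation $p(e,t,\vec y)=0$ is solvable in $\mathbb N$ if, and only if, $(e,t)\in R$, and it then has a solution bounded by $\exp_c(e+t)$.* □

Apply this to the relation "$e$ accepts within $t$ steps". Treat $t$ as an unknown, and introduce further unknowns for subterms. We get a system of $O(1)$ equations of the forms
$$u+v=w,\qquad u\cdot v=w,\qquad u=1,\qquad u=e.$$
If the machine rejects, the system has no solution in $\mathbb N$. If it accepts, there is a solution below $N:=\ell_i$, for a suitable $i=n+O(1)$ with $i\ge2$.

Let $G^\circ$ be the poset $([1]\oplus L_i)^2$ without its least element. It consists of three *classes*: the two axes $G_1\cong L_i\cong G_2$, and $G_3\cong L_i\times L_i$. The *counts* $(a,b,c)$ of an ideal are the sizes of its intersections with these classes. The possible counts are exactly the integer triples with
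$$0\le a,b\le N\qquad\text{and}\qquad0\le c\le ab.\tag{4}$$
Indeed, the third intersection can be any ideal in the product of the other two, and a finite poset has ideals of every size up to its own.

**Lemma 5.2.1.** *We can construct a disjoint union $G$ of $O(1)$ copies of $G^\circ$, weights $\mathsf{wt}$ that are constant on each class, and a target $\theta$, such that the following hold.*
1. *If the machine accepts, then some ideal $x$ of $G$ has total weight $\mathsf{wt}(x)=\theta$.*
2. *If it rejects, then $|\mathsf{wt}(x)-\theta|\ge2$ for all ideals $x$.*

*The weights and $\theta$ are given as non-zero polynomials in $N$ of degree $O(1)$ with natural coefficients in $O(2^k)$.*

*Approbatio.* We first write down linear equations for the counts. For each unknown $u$, take two copies of $G^\circ$ and call their third counts $u$ and $\bar u$. Require that $u+\bar u=N^2$ and that their other counts equal $N$. Keep the equations $u=1$ and $u=e$, and replace $u+v=w$ with $u+v+\bar w=N^2$.

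For each equation $u\cdot v=w$, take two more copies with counts $(a,b,c)$ and $(a',b',c')$. Require that each of $a+\bar u$, $a'+\bar u$, $b+\bar v$, and $c+\bar w$ equals $N^2$, and that
$$b+b'=N,\qquad c+c'+N\bar u=N^3.$$
By (4), we then have $c\le uv$ and $c'\le u(N-v)$, while $c+c'=Nu$. This forces $w=c=uv$. Conversely, each solution below $N$ of the original system extends to counts satisfying (4) and all linear equations.

Every count occurs in some equation, and all sides have values in $[0,N^4)$. As in the classical reduction to subset sum (Karp, 1972), multiply the $j$th equation by $N^{4j}$, where $j\ge1$, and add the results. This gives one equivalent equation $\mathsf{wt}(x)=\theta$, both sides of which are multiples of $N^4$. □

Put $\omega:=\mathsf{wt}(G)$, which is again such a polynomial. As $k$ is large, $\omega+2\theta+1\le\ell_{i+1}$. So Corollarium 3.3.1 applies to all posets of at most this size, with
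$$M:=L_{i+3}\qquad\text{and}\qquad f:=\Phi(M).$$

## 5.3. FROM WEIGHTS TO NUMBERS OF IDEALS

For each non-zero polynomial $p$ in $N$ with natural coefficients, define a poset $W_p$ by
$$W_1:=\emptyset,\qquad W_{Np}:=W_p+L_{i-1},\qquad W_{p+1}:=W_p\oplus[1].$$
Define $W'_p$ likewise, but with $W'_{p+1}:=[1]\oplus W'_p$. Both have exactly $p(N)$ ideals. Moreover, $W_p$ is a decorated forest without forks, and $W'_p$ is one without merges.

**Lemma 5.3.1.** *There is a poset $Q$, presented with depth at most $i$ and cost $\exp_{O(1)}(k)$, that has the following properties.*
1. *For each ideal $z$ of $Q$, there is an ideal $x$ of $G$ with $\Phi(z)\ge(\mathsf{wt}(x)-\varepsilon)f$ and $\Phi(Q\setminus z)\ge(\omega-\mathsf{wt}(x)-\varepsilon)f$.*
2. *For each ideal $x$ of $G$, there is an ideal $z$ of $Q$ with $\Phi(z)\le(\mathsf{wt}(x)+3\varepsilon)f$ and $\Phi(Q\setminus z)\le(\omega-\mathsf{wt}(x)+3\varepsilon)f$.*

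*Approbatio. Construction.* We build one component of $Q$ for each copy of $G^\circ$. Let $p_1,p_2,p_3$ be its weights. For $\tau\in\{1,2,3\}$, put
$$P_\tau^-:=(W_{p_\tau}+L_{i+2})\oplus[i],\qquad P_\tau^+:=[i]\oplus(W'_{p_\tau}+L_{i+2}).$$
Let $Y_1,Y_2$ be copies of $[1]\oplus L_{i-1}$ with least elements $\mu_1,\mu_2$. Obtain $P$ from these eight disjoint posets by adding the following relations and their consequences, where a relation between sets is meant elementwise:
$$P_\tau^-<P_\tau^+,\qquad P_1^-<Y_2,\qquad P_2^-<Y_1,\qquad\mu_1,\mu_2<P_3^+.$$
Each relation adds one edge, and $P$ is a decorated tree. Every path from a merge to a fork traverses one of the chains $[i]$. So $P$ is $(i-1)$-reducible, and Lemma 4.2.2 presents it. Only $L_0$ and $L_3$ have to be given explicitly.

Identify $G^\circ$ with the non-empty ideals of $Y_1+Y_2$. The class $G_1$ consists of those omitting $\mu_2$, the class $G_2$ of those omitting $\mu_1$, and $G_3$ of the others. For $y\in G_\tau$ and $h\in\mathsf J(P_\tau^-\oplus P_\tau^+)$, the set
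$$\langle y,h\rangle:=y\cup h\cup\textstyle\bigcup_{\tau'\ne\tau}P_{\tau'}^-$$
is an ideal of $P$. For each $\tau$, these ideals form an interval of $\mathsf J(P)$, ordered as a product, whose ends are generated by marks. Our component is the union of the three intervals.

Let $y\in G_\tau$, and let $y'$ lie in another class. Then $\langle y,h\rangle\subseteq\langle y',h'\rangle$ holds if, and only if,
$$y'\in G_3,\qquad y\subseteq y',\qquad h\subseteq P_\tau^-,\qquad h'\supseteq P_3^-.\tag{5}$$
Suppose this holds, say with $\tau=1$. An ideal in between contains $\mu_1$, $P_2^-$, and $P_3^-$, and it avoids $P_1^+$ and $P_2^+$. If it omits $\mu_2$, it avoids $Y_2$ and $P_3^+$ and lies in the first interval. Otherwise it contains $P_1^-$ and lies in the third. Hence the union is convex, and Operation 3 presents it.

*Counting.* Call $\langle y,h\rangle$ *lower*, *middle*, or *upper* according to whether $h\subsetneq P_\tau^-$, $h=P_\tau^-$, or $h\supsetneq P_\tau^-$. The middle elements of $Q$ form a copy of $G$. For any subset $x\subseteq G$, let $Q_x$ consist of the elements with $y\in x$, and let $Q_x^-$ and $Q_x^+$ be its lower and upper parts.

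By (5), lower elements from different classes are incomparable. After the deletion of at most $i|G|\le\varepsilon f$ points that stem from the chains, $Q_x^-$ is therefore the disjoint union, over all classes, of the posets $(x\cap G_\tau)\times\mathsf J(W_{p_\tau})\times M$. This is the product of $M$ with a poset of size $\mathsf{wt}(x)$. The same reasoning applies to $Q_x^+$. Corollarium 3.3.1 gives
$$|\Phi(Q_x^\pm)-\mathsf{wt}(x)f|\le\varepsilon f.\tag{6}$$

For Statement 1, let $x$ consist of the middle elements in $z$. Then $Q_x^-\subseteq z$ and $Q_{G\setminus x}^+\subseteq Q\setminus z$, and (6) applies.

For Statement 2, first let $x$ be any subset of $G$. An ideal of $Q_x$ whose set of middle elements is $x'$ contains $Q_{x'}^-$ and avoids $Q_{x\setminus x'}^+$. It is thus determined by $x'$ and its traces on $Q_{x\setminus x'}^-$ and $Q_{x'}^+$. By (6),
$$\Phi(Q_x)\le|G|+(\mathsf{wt}(x)+2\varepsilon)f\le(\mathsf{wt}(x)+3\varepsilon)f.$$
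If $x$ is an ideal, then so is $z:=Q_x$, and its complement is $Q_{G\setminus x}$. □

Put $\Lambda:=\mathsf J(Q)$ and $K_p:=\mathsf J(\mathsf J(W_p+L_{i+2}))$. With ${\downarrow}$ and ${\uparrow}$ taken in $\Lambda$, define the integers
$$\lambda:=\min_{z\in\Lambda}\bigl(|{\downarrow}z|\cdot|K_\omega|+|{\uparrow}z|\cdot|K_{2\theta}|\bigr),\qquad\kappa:=|K_{\omega+\theta+1}|.$$

**Corollarium 5.3.2.** *If the machine accepts, then $\lambda<\kappa$. Otherwise, $\lambda>\kappa$.*

*Approbatio.* We have $\log|{\downarrow}z|=\Phi(z)$ and $\log|{\uparrow}z|=\Phi(Q\setminus z)$. Since $K_p\cong\mathsf J(\mathsf J(W_p)\times M)$, the three polynomials used satisfy $(p-\varepsilon)f\le\log|K_p|\le pf$.

An ideal of weight $\theta$ gives $\log\lambda\le1+(\omega+\theta+3\varepsilon)f<\log\kappa$. If the machine rejects, consider any $z$ and the ideal $x$ from Statement 1 of Lemma 5.3.1. One of the numbers $\mathsf{wt}(x)+\omega$ and $\omega-\mathsf{wt}(x)+2\theta$ is at least $\omega+\theta+2$. Hence $\log\lambda\ge(\omega+\theta+2-2\varepsilon)f>\log\kappa$. □

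## 5.4. FROM A MINIMUM TO TWO RANKS

It remains to express the minimum $\lambda$ by counting. We read it off from the probability that two independent random ideals violate an order constraint.

**Lemma 5.4.1.** *There are posets $X$ and $X'$, presented with depth $n+O(1)$ and cost $\exp_{O(1)}(k)$, such that $|X|>|X'|$ if the machine accepts, and $|X|<|X'|$ otherwise. All their marks are existential restrictions.*

*Approbatio.* The logarithms of $|\Lambda\times K_\omega|$, $|\Lambda\times K_{2\theta}|$, and $\kappa$ are at most $3\ell_{i+1}f\le\ell_{i+3}^2\le\log\ell_{i+5}$. So Corollarium 3.3.1 applies to posets of these sizes, with $M^*:=L_{i+7}$ and $f^*:=\Phi(M^*)$.

Put $H^-:=K_\omega\times M^*$ and $H^+:=K_{2\theta}\times M^*$. Denote the greatest element of $H^-$ by $\mathbf 1$ and the least element of $H^+$ by $\mathbf 0$. Define
$$R_1:=\Lambda\times H^-,\qquad R_2:=\Lambda\times H^+,\qquad R_4:=K_{\omega+\theta+1}\times M^*.$$
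Let $R_3$ be the following subposet of $\Lambda\times H^-\times H^+\times\{0<1\}$:
$$(\Lambda\times H^-\times\{\mathbf 0\}\times\{1\})\ \cup\ (\Lambda\times\{\mathbf 1\}\times H^+\times\{0\}).$$
It consists of copies of $R_1$ and $R_2$. The only relations between them place $(z',\mathbf 0)\in R_2$ below $(z,\mathbf 1)\in R_1$ for $z'\subseteq z$. In particular, $R_3$ is convex.

Each of these products is the lattice of ideals of a disjoint union of presented posets. The ends of the intervals used are unions of whole summands. So Lemma 4.1.3 presents all four posets. Put $Z_j:=|\mathsf J(R_j)|$.

Choose ideals $I_1$ of $R_1$ and $I_2$ of $R_2$ uniformly and independently. They fail to form an ideal of $R_3$ exactly if there is some $z$ with $(z,\mathbf 1)\in I_1$ and $(z,\mathbf 0)\notin I_2$. This has probability $\pi:=1-Z_3/(Z_1Z_2)$. For a fixed $z$, the probability is
$$\frac{|\mathsf J((\Lambda\setminus{\downarrow}z)\times H^-)|}{|\mathsf J(\Lambda\times H^-)|}\cdot\frac{|\mathsf J((\Lambda\setminus{\uparrow}z)\times H^+)|}{|\mathsf J(\Lambda\times H^+)|}.$$
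By Corollarium 3.3.1, its logarithm differs by at most $2\varepsilon f^*$ from
$$-\bigl(|{\downarrow}z|\cdot|K_\omega|+|{\uparrow}z|\cdot|K_{2\theta}|\bigr)f^*.$$
Now $\pi$ lies between the greatest of these probabilities and $|\Lambda|$ times it. Moreover, $\log|\Lambda|\le\varepsilon f^*$ and $|\log Z_4-\kappa f^*|\le\varepsilon f^*$. It follows that
$$|\log(\pi Z_4)-(\kappa-\lambda)f^*|\le4\varepsilon f^*.$$
As $\kappa-\lambda$ is a non-zero integer, it has the same sign as $\pi Z_4-1$, and hence as $Z_1Z_2Z_4-Z_3Z_4-Z_1Z_2$. By Corollarium 5.3.2, we can take
$$X:=\mathsf J(R_1+R_2+R_4),\qquad X':=\mathsf J(R_3+R_4)+\mathsf J(R_1+R_2).\qquad\square$$

**Propositio 5.4.2.** *There is a constant $c_0$ with the following property. Let $k\ge c_0$ and $1\le n\le k$, and let $e<2^k$ encode a deterministic machine and an input on which it halts within $\exp_n(k)$ steps. In time $\exp_{c_0}(k)$, we can compute a name hierarchy $\mathcal T$ and concept descriptions $C^*,D^*$ of positive rank and role depth at most $n+c_0$ such that*
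1. *$|C^*|_{\mathcal T}\ge\exp_n(k)\cdot|D^*|_{\mathcal T}$ if the machine accepts, and*
2. *$|D^*|_{\mathcal T}\ge\exp_n(k)\cdot|C^*|_{\mathcal T}$ if it rejects.*

*Approbatio.* Present $X$ and $X'$ over disjoint signatures, and let $\mathcal T$ be the union of the two hierarchies. In time $\exp_{O(1)}(k)$, Lemma 4.1.3 yields concept descriptions with $|X|=|C_1|_{\mathcal T}-|D_1|_{\mathcal T}$ and $|X'|=|C_2|_{\mathcal T}-|D_2|_{\mathcal T}$. Put $C:=C_1\sqcap D_2$ and $D:=C_2\sqcap D_1$. Their top-level conjuncts are existential restrictions, and
$$|C|_{\mathcal T}-|D|_{\mathcal T}=|X|-|X'|.$$

We now amplify the difference. By Lemma 5.1.1, both ranks are at most $\ell_j$ for some $j=n+O(1)$ with $j\ge n$. Using fresh symbols, let $E:=\exists r^{j+2}.(A_1\sqcap\dots\sqcap A_k)$, so that $\mathsf{At}(E)\cong L_{j+1}$. Define
$$C^*:=\exists r.\textstyle\bigsqcap\{\exists s.(F\sqcap E)\mid\exists s.F\in\mathsf{Conj}(C)\},$$
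and define $D^*$ likewise. By Lemma 2.2.1, the filler of $C^*$ has the poset of atoms $\mathsf{At}(C)\times L_{j+2}$. Hence $\log|C^*|_{\mathcal T}=\Phi(\mathsf{At}(C)\times L_{j+2})$, and likewise for $D^*$.

Corollarium 3.3.1 now turns a difference of at least $1$ between the old ranks into a ratio of at least $2^{(1-\varepsilon)\Phi(L_{j+2})}\ge\ell_j\ge\exp_n(k)$ between the new ones. □

**Corollarium 5.4.3.** *The following hold, with the name hierarchy as part of the input.*
1. *$\mathbf P_{\text{Compare}}$ is $\mathbf{Tower}$-complete under elementary reductions. So is deciding whether $\mathsf d_{\mathcal T}(E,C)\ge\mathsf d_{\mathcal T}(E,D)$.*
2. *For each elementary function $g$, hardness persists under the promise that one of the two values is at least $g(s)$ times the other, where $s$ is the input size.*
3. *There is a constant $c$ such that, for each $d\ge c$, the restriction of $\mathbf P_{\text{Compare}}$ to role depth at most $d$ is in $d$-$\mathbf{EXP}$ but not in $(d-c)$-$\mathbf{EXP}$.*

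*Approbatio.* The upper bounds follow from Lemma 5.1.1. Given a problem in **Tower** and an input, we can choose $n=k$ elementary in the input length such that Propositio 5.4.2 applies. The reduction is then elementary. For large $k$, the ratio $\exp_k(k)$ exceeds $g(s)$ for all $s\le\exp_{c_0}(k)$. For distances, take $E:=\top$.

For Statement 3, put $c:=2c_0+1$ and $n:=d-c_0$. By the time hierarchy theorem, some language is decidable in time $\exp_n(m)$ on inputs of length $m$, but is not in $(n-1)$-**EXP**. Apply Propositio 5.4.2 with $k=O(m)$. An algorithm in $(d-c)$-**EXP** for role depth $d$ would place this language in $(d-c+c_0)$-**EXP**, which is $(n-1)$-**EXP**. ↯ □

# 6. CONCLUSION

For $\mathcal{EL}$ with name hierarchies, a rank can be compared with a given number in elementary time, whereas comparing two ranks is **Tower**-complete. Thus no notation for ranks can be both computed and compared in elementary time. The same holds for the values of any similarity measure that is a strictly decreasing function of the distance, such as those of Kriegel (2019, Section 4.4), once they are applied under a name hierarchy.

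The hierarchy enters the proof at one place only, namely in presenting the explicit posets at the base of Lemma 4.2.2. These posets depend on the instance. We do not know whether the lower bound holds for one fixed hierarchy, and in particular for the empty one.

# A. APPENDIX: COMPLEXITY CLASSES

We put $\exp_0(x):=x$ and $\exp_{n+1}(x):=2^{\exp_n(x)}$. The class $n$-**EXP** consists of the problems decidable in deterministic time $\exp_n(m^{O(1)})$ on inputs of length $m$. A function is *elementary* if it is computable within such a bound for some fixed $n$.

The class **Tower** consists of the problems decidable in time $\exp_{g(m)}(1)$ for some elementary function $g$. Following Schmitz (2016), completeness for this class refers to elementary many-one reductions. No **Tower**-hard problem is decidable in elementary time.
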